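# Separating Ranking from Clustering: LP Rounding under Probability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [ACN05], Ailon, Charikar and Newman obtain the same three constants, 5/2, 2 and 4/3, for rounding the standard linear programs for ranking and for clustering. We ask whether this agreement belongs to the problems or only to the analysis. Under probability constraints, it belongs to the analysis. Their clustering algorithm can lose 5/2 against its LP, but their ranking algorithm, unchanged, loses at most 2. Correlating its coins lowers this to 9/5. Hence the ranking LP has integrality gap at most 9/5, while the clustering LP has gap at least 2. The best earlier bound we know for ranking is 2.127. The same modification lowers the bound on the gap from 3/2 to 7/5 when the weights also satisfy the triangle inequality, and from 4/3 to 9/7 for rank aggregation.

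## 0 Introduction

An instance of weighted FAS-TOURNAMENT is a set $V$ with weights $w_{uv}\ge0$. An ordering pays $w_{vu}$ whenever it puts $u$ before $v$. The *probability constraints* are $w_{uv}+w_{vu}=1$, and the *triangle inequality* is $w_{uv}\le w_{uz}+w_{zv}$. In RANK-AGGREGATION, $w_{uv}$ is the fraction of the input permutations that put $u$ before $v$, so both conditions hold. PICK-A-PERM returns a random input permutation.

The ranking LP has variables $x_{uv}\ge0$ with $x_{uv}+x_{vu}=1$ and $1\le x_{uv}+x_{vz}+x_{zu}\le2$. It minimizes
$$lp(x)=\sum_{\{u,v\}}\ell_{uv},\qquad \ell_{uv}=x_{uv}w_{vu}+x_{vu}w_{uv}.$$
FASLP-PIVOT [ACN] chooses a uniformly random pivot $v$. It sends each other vertex $u$ to the left of $v$ independently with probability $x_{uv}$, and otherwise to the right. It then recurses on both sides.

In CORRELATION-CLUSTERING, a partition pays for each positive pair that it separates and each negative pair that it joins. The clustering LP minimizes $\sum_+d_{uv}+\sum_-(1-d_{uv})$ over pseudometrics $d\le1$. CCLP-PIVOT puts each $u$ in the cluster of a random pivot $v$ independently with probability $1-d_{uv}$, and recurses on the remaining vertices.

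Each ranking theorem in [ACN05] has a clustering twin with the same constant. Are the twins equally tight? We show that the two 5/2 theorems are not, and that all three ranking constants can be lowered.

We use one new algorithm, MIX-PIVOT$(\mu)$. At each pivot $v$, with probability $1-\mu$ it acts as FASLP-PIVOT does. With probability $\mu$ it draws a single uniform $\theta\in[0,1]$ and sends left exactly those $u$ with $\theta<x_{uv}$. Thus MIX-PIVOT$(0)$ is FASLP-PIVOT. Our results are as follows.

**Theorem 1** *On weighted* FAS-TOURNAMENT *with probability constraints,* FASLP-PIVOT *has expected cost at most $2\,lp(x)$ for every feasible $x$. No smaller constant holds for all feasible $x$.*

**Theorem 2** *There are unweighted* CORRELATION-CLUSTERING *instances on which* CCLP-PIVOT, *given an optimal LP solution, has expected cost $5/2-o(1)$ times the LP value. On these instances every clustering costs at least $2-o(1)$ times the LP value.*

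**Theorem 3** *On weighted* FAS-TOURNAMENT *with probability constraints,* MIX-PIVOT$(1/2)$ *has expected cost at most $\frac95lp(x)$ for every feasible $x$. In particular, every tournament has a feedback arc set of size at most $9/5$ times its maximum fractional packing of directed cycles into arcs.*

**Theorem 4** *On weighted* FAS-TOURNAMENT *with triangle inequality and probability constraints,* MIX-PIVOT$(1/3)$ *has expected cost at most $\frac75lp(x)$ for every optimal $x$.*

**Theorem 5** *On* RANK-AGGREGATION, *the better of* MIX-PIVOT$(1/3)$ *and* PICK-A-PERM *has expected cost at most $\frac97lp(x)$ for every feasible $x$.*

The best earlier bounds that we know on the integrality gaps in Theorems 3, 4 and 5 are 2.127 [OZ], 3/2 [Ail] and 4/3 [ACN, ACN05], respectively. These ranking problems have an approximation scheme [KS], so our results concern the strength of the LP and not approximability. Random tournaments give a lower bound of 3/2 in the setting of Theorem 3: use [EM] and reverse every arc to the extent 1/3. We do not determine the exact gaps, and we separate ranking from clustering only in this setting. The second sentence of Theorem 2 is due to [CGW].

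The proofs in [ACN05] bound the cost of each triple of vertices separately. In Theorems 1 and 3 we first add a term whose sum over all triples is controlled by a sum of squares. For clustering, charging between triples appears in [CLN], and positive semidefinite constraints on triple counts appear in [CCL+]. Lemma 1 below is the usual accounting for pivot algorithms [ACN, CMSY, CCL+]. Rounding by a common threshold is also standard; see [KT].

## 1 Proof of Theorem 1

We begin with two lemmas, valid for MIX-PIVOT$(\mu)$ with any $\mu$. Give each pair $e$ a budget $\beta_e$. Suppose that $v\notin e$ is the pivot. Let $D(v,e)$ be the probability that the ends of $e$ go to different sides, and let $C(v,e)$ be the expected cost that $e$ incurs in this way. For a triple $t$, define
$$G(t)=\sum_{v\in t}\big(D(v,t-v)\,\beta_{t-v}-C(v,t-v)\big).$$

**Lemma 1** *Suppose that $\sum_{t\subseteq U}G(t)+2\sum_{e\subseteq U}(\beta_e-\ell_e)\ge0$ for every $U\subseteq V$. Then the expected cost is at most $\sum_e\beta_e$.*

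*Proof.* A pair $e$ containing the pivot has expected cost $\ell_e$. So the expression in the lemma, divided by $|U|$, is the expected budget minus the expected cost of the pairs settled by the first step on $U$. Apply induction to the two sides. □

For fixed $x$, both $lp(x)$ and the expected cost are linear in $w$. Weights with probability constraints are convex combinations of tournaments. For Theorems 1 and 3 we may therefore assume that $w$ is a tournament. Label the arc $e=u\to v$ by $\ell_e=x_{vu}$. There are two kinds of triples.

- A *cyclic* triple has labels $a,b,c\in[0,1]$ with $1\le a+b+c\le2$.
- A *transitive* triple has labels $a,b,c\in[0,1]$ on arcs $u\to v$, $v\to z$, $u\to z$, respectively, with $a+b-1\le c\le a+b$.

Given a symmetric kernel $k$ on $[0,1]$, define
$$K(t)=\begin{cases}-k(a,b)-k(b,c)-k(a,c)&t\text{ cyclic},\\ k(a,c)+k(b,c)-k(a,b)&t\text{ transitive}.\end{cases}$$

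**Lemma 2** *Let $\beta_e=\alpha\ell_e$. Let $k$ be positive semidefinite, with $k(a,a)\le2(\alpha-1)a$ on $[0,1]$. If $G(t)\ge K(t)$ for every triple, then the expected cost is at most $\alpha\,lp(x)$.*

*Proof.* Put $\tau_{vu}=1$ if $v\to u$, and $\tau_{vu}=-1$ otherwise. For every $U$,
$$0\le\sum_{v\in U}\ \sum_{u,z\in U-v}\tau_{vu}\tau_{vz}\,k(\ell_{vu},\ell_{vz})=2\sum_{e\subseteq U}k(\ell_e,\ell_e)+2\sum_{t\subseteq U}K(t).$$
Hence $\sum_tG(t)\ge-2(\alpha-1)\sum_e\ell_e$, and Lemma 1 applies. □

Let $G_0$ denote $G$ for independent coins and budgets $\alpha\ell_e$. Write $\sigma_1=a+b+c$, $\sigma_2=ab+bc+ca$ and $\sigma_3=abc$.

In a cyclic triple, the arc labeled $c$ is settled backward with probability $(1-a)(1-b)$ and forward with probability $ab$. The other two arcs are symmetric. Thus
$$G_0=(\alpha+2)\sigma_1-3-(2\alpha+1)\sigma_2+6\alpha\sigma_3.\tag{1}$$
In a transitive triple, the arcs labeled $a,b,c$ are settled backward with probabilities $c(1-b)$, $c(1-a)$, $ab$. They are settled forward with probabilities $b(1-c)$, $a(1-c)$, $(1-a)(1-b)$. Thus
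$$G_0=(\alpha-2)c+2\alpha ab(1-c)+(ac+bc-ab).\tag{2}$$

Now take $\alpha=2$ and $k(a,b)=ab$.

1. For a transitive triple, $G_0-K=4ab(1-c)\ge0$.
2. For a cyclic triple, $G_0-K=1-4(1-a)(1-b)(1-c)+8abc$. This is nondecreasing in each variable, so we may take $\sigma_1=1$. It then equals $1-4\sigma_2+12\sigma_3$, which is nonnegative by Schur's inequality $\sigma_1^3+9\sigma_3\ge4\sigma_1\sigma_2$.

Lemma 2 gives the upper bound.

For tightness, take the transitive tournament on $1,\dots,n,z$. Label the arcs entering $z$ by $\varepsilon$ and all other arcs by $0$. This solution is feasible, though not optimal, and has value $n\varepsilon$. Write the expected cost as $\gamma_n\varepsilon+O_n(\varepsilon^2)$, with $\gamma_0=0$. Conditioning on the first pivot gives
$$(n+1)\gamma_n=n+\binom n2+\sum_{i=1}^n(n-i+1+\gamma_{n-i}).$$
Subtracting consecutive equations gives $\gamma_n-\gamma_{n-1}=2n/(n+1)$. Hence $\gamma_n/n\to2$. □

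## 2 Proof of Theorem 2

Let the positive pairs form a star with center $0$ and leaves $1,\dots,n$, where $n\ge2$. Every feasible $d$ satisfies $1-d_{ij}\ge(1-d_{0i}-d_{0j})/(n-1)$ for leaves $i\ne j$. Summing shows that its value is at least $n/2$. Therefore the solution $d_{0i}=1/2$, $d_{ij}=1$ is optimal. A clustering that puts $j$ leaves with the center costs at least $n-j+\binom j2\ge n-1$.

Let $C_n$ be the expected cost of CCLP-PIVOT on this solution, with $C_0=0$. If the pivot is the center, the expected cost is $n/2+\binom n2/4$. If it is a leaf, the expected cost is $n-1$ or $1+C_{n-1}$, according to a fair coin. So $E_n=C_n-5n/4$ satisfies
$$(n+1)E_n=\tfrac n2(E_{n-1}-3).$$
By induction $-3\le E_n\le0$, and $C_n/(n/2)\to5/2$. □

## 3 Proof of Theorem 3

We use the notation of Section 1, with $\alpha=9/5$. Write $r_+=\max(r,0)$ and $s_{ab}=(a+b-1)_+$. Let $G_1$ denote $G$ for a common threshold, so that $G=(G_0+G_1)/2$.

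In a cyclic triple, the threshold settles the arc labeled $c$ backward with probability $(1-a-b)_+$ and forward with probability $s_{ab}$. Thus
$$G_1=(\alpha+2)\sigma_1-3-2\alpha\sigma_2+s_{ab}(2\alpha c-1)+s_{ac}(2\alpha b-1)+s_{bc}(2\alpha a-1).\tag{3}$$
In a transitive triple, the arcs labeled $a,b,c$ are settled backward with probabilities $(c-b)_+$, $(c-a)_+$, $s_{ab}$. They are settled forward with probabilities $(b-c)_+$, $(a-c)_+$, $(1-a-b)_+$. Thus
$$G_1=\alpha\big(a|c-b|+b|c-a|+c|1-a-b|\big)-(c-b)_+-(c-a)_+-s_{ab}.\tag{4}$$

Define
$$J(r)=\min\left(\tfrac52,\,6-7r\right),\qquad k(a,b)=\tfrac12ab+\tfrac1{10}\min(a,b)\,J(\max(a,b)).$$
On $[0,1]$, the function $J$ is nonincreasing and at least $-1$, and its breakpoint is $1/2$. Put $\phi(r)=r+J(r)/5=\min(r+\frac12,\frac{6-2r}5)$. Then $\phi>0$ and $r/\phi(r)$ is increasing, so
$$2k(a,b)=\phi(a)\phi(b)\min\big(a/\phi(a),\,b/\phi(b)\big).$$
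The kernel $\min(p,q)=\int_0^\infty\mathbf 1_{r<p}\mathbf 1_{r<q}\,dr$ is positive semidefinite, and hence so is $k$. Also $k(a,a)\le a/2$. By Lemma 2, our task is to show that
$$F=10(G-K)\ge0.$$

**Cyclic triples.** By symmetry assume $a\le b\le c$. From (1) and (3),
$$\begin{aligned}F={}&38\sigma_1-30-36\sigma_2+54\sigma_3+aJ(b)+(a+b)J(c)\\&+s_{ab}(18c-5)+s_{ac}(18b-5)+s_{bc}(18a-5).\end{aligned}$$
We will use twice that $R(c)=43c^2-49c+14$ is positive, its discriminant being $-7$.

1. Case $b+c\ge1$. Here $c\ge1/2$, and
$$F=F_0+aB+s_{ab}(18c-5)+s_{ac}(18b-5),$$
where
$$\begin{aligned}F_0&=8+33(b+c-1)-36bc+b(6-7c),\\ B&=2+18(1-b)(1-c)+36bc+J(b)+J(c)\ \ge\ 18b.\end{aligned}$$
Note that $s_{ac}\le a$.

   (a) Subcase $b\le1/6$. Then $F\ge8-37b-5a\ge8-42b>0$.

   (b) Subcase $b\ge1/6$. Then $aB\ge3a$ and $s_{ac}(18b-5)\ge-2a$, so $F\ge F_0$. The function $F_0$ is linear in $b\in[1-c,c]$. At $b=1-c$ it equals $R(c)$. At $b=c$ it equals $-25+72c-43c^2$, which is concave and is positive at $c=1/2$ and $c=1$.

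2. Case $b+c\le1$. The three $s$-terms vanish. The coefficient of $a$ is $38-36(b+c)+54bc+J(b)+J(c)\ge0$, so we may lower $a$ to $1-b-c$. With $h=36-54c$,
$$F=8-36c(1-c)+(1-c)J(c)+\tfrac52a-hab.$$
If $c\ge9/16$, then $hb\le\frac{45}8\cdot\frac7{16}<\frac52$, and $F\ge R(c)>0$.

   Otherwise $1/3\le c\le9/16$ and $h\ge45/8$. Put $q=(b-a)/2$. Then
$$\tfrac52a-hab=\tfrac54(1-c)-\tfrac h4(1-c)^2+hq^2-\tfrac52q,$$
and $hq^2-\frac52q\ge-\frac{25}{16h}$.

   (a) Subcase $c=\frac12-\delta$ with $0\le\delta\le\frac16$. Here $h\ge9$, and
$$F\ge\tfrac5{16}-\tfrac{15}8\delta+\tfrac{81}4\delta^2-\tfrac{27}2\delta^3-\tfrac{25}{144}\ge\tfrac5{36}-\tfrac{15}8\delta+18\delta^2>0.$$

   (b) Subcase $c=\frac12+\delta$ with $0\le\delta\le\frac1{16}$. Here
$$F\ge\tfrac5{16}-\tfrac{13}8\delta+\tfrac{109}4\delta^2+\tfrac{27}2\delta^3-\tfrac5{18}\ge\tfrac5{144}-\tfrac{13}8\delta+\tfrac{109}4\delta^2>0.$$

   In both subcases the last quadratic has negative discriminant.

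**Transitive triples.** Expressions (2) and (4) are symmetric in $a$ and $b$, so assume $a\le b$. Write $s=s_{ab}$, and note that $s\le\min(a,c)$.

1. Case $b\le c\le a+b$. Here
$$F=5(a+b)-2c-18abc+s(18c-5)-(a+b)J(c)+aJ(b).$$
First let $c\le1/2$. Then $F=a(5-18bc)+\frac52b-2c$, which is increasing in $a$. Since $a\ge p:=c-b$,
$$F\ge\tfrac12c+\tfrac52p-18pc(c-p)\ge c\left(\tfrac12-4p+18p^2\right)\ge0.$$

   For $c\ge1/2$, the function $F$ is linear in $c$ on the interval $[\max(b,\frac12),\min(1,a+b)]$. The endpoint $c=1/2$ has just been covered. The other endpoints are as follows.

   (a) Subcase $c=b\ge1/2$. Then $F=5a-3b+7b^2-18ab^2+s(18b-5)$. As a function of $a$, this is linear on $[0,1-b]$ and has slope $18b(1-b)\ge0$ afterwards. At $a=0$ it equals $b(7b-3)>0$. At $a=1-b$, writing $b=\frac12+\delta$, it equals
$$\tfrac12-\tfrac{11}2\delta+16\delta^2+18\delta^3.$$
This is positive because its quadratic part has negative discriminant.

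   (b) Subcase $c=1\le a+b$. Then $b\ge1/2$, and
$$F=25a(1-b)+19b-15\ge25b^2-31b+10>0.$$

   (c) Subcase $c=a+b\le1$ and $b\ge1/2$. Then
$$F=(7-18b)a^2+(3+7b-18b^2)a+b(7b-3).$$
This is concave in $a\in[0,1-b]$. It is positive at $a=0$, and at $a=1-b$ by (b).

   (d) Subcase $c=a+b\in[\frac12,1]$ and $b\le1/2$. Then
$$F/c=18a^2-\left(18c-\tfrac5{2c}\right)a+7c-3.$$
The discriminant in $a$ is $324c^2-90+\frac{25}{4c^2}-72(7c-3)$. It is convex in $c$, and it is negative at $c=1/2$ and $c=1$. Hence $F>0$.

2. Case $a\le c\le b$. Here
$$F=3c+5a+18a(b-c-bc)+s(18c-5)-aJ(c)-(c-a)J(b).$$
If $c\le5/18$, use $s\le a$ and $J\le5/2$ to get $F\ge c/2+18ab(1-c)\ge0$. If $c\ge5/18$, then $F$ is nondecreasing in $b$. Lowering $b$ to $c$ brings us to Case 1.

3. Case $c\le a$. Here
$$F=8c+18(2ab-ac-bc-abc)+s(18c-5)-cJ(a)+(a-c)J(b).$$
Put $p=a-c$ and $q=b-c$. Then
$$2ab-ac-bc-abc=-c^3+c(1-c)q+pq+p(1-c)b.$$
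Together with $J(a)\le J(c)$, this gives
$$F\ge8c-18c^3-cJ(c)+s(18c-5)+p\,[18(1-c)b+J(b)].\tag{5}$$

   (a) Subcase $c\le1/2$. The bracket is at least $9b+J(b)\ge0$. If $c\le5/18$, then $s\le c$ gives $F\ge c/2+18c^2(1-c)\ge0$. Otherwise $F\ge c(\frac{11}2-18c^2)>0$.

   (b) Subcase $c\ge1/2$. The bracket is at least $-1$, and $s(18c-5)\ge(2c-1)(18c-5)+4p$. So the right side of (5) is at least the value of $F$ at $(c,c,c)$, which belongs to Case 1.

This proves the bound $\frac95lp(x)$.

For the last assertion we recall why the ranking LP is at most the fractional cycle packing number (see [NV]). By duality, this number is the least total length of an assignment of lengths in $[0,1]$ to the arcs under which every directed cycle has length at least 1. Take an optimal assignment and add all reverse arcs, with length 1. Then lower the lengths to a minimal nonnegative assignment $y$ under which every directed cycle, including every 2-cycle, still has length at least 1.

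Suppose $y_{uv}+y_{vu}>1$. Then both lengths are positive, so each of the two arcs lies on a cycle of length exactly 1. Deleting the two arcs and joining the remaining paths gives a closed walk of length less than 1, which is impossible. Hence $x_{vu}=y_{uv}$ defines a feasible solution, and its value is at most the packing number. □

## 4 Proof of Theorem 4

We prove that, for every feasible $x$, MIX-PIVOT$(1/3)$ has expected cost at most
$$\tfrac95\,lp(x)-\tfrac25\,lp(w).\tag{6}$$
Under our assumptions $w$ is itself a feasible solution. So $lp(x)\le lp(w)$ when $x$ is optimal, and (6) implies the theorem.

Dropping subscripts, each pair satisfies $\ell=x(1-x)+w(1-w)+(w-x)^2$, and its contribution to $lp(w)$ is $2w(1-w)$. Hence the budgets
$$\beta=\ell+\tfrac45\big(x(1-x)+(w-x)^2\big)$$
add up to (6). Since $\beta\ge\ell$, Lemma 1 reduces the claim to $G(t)\ge0$.

Orient the triple $t$ cyclically, and let $x_i,w_i$ for $i=1,2,3$ be the values along this orientation. Both $\sigma=x_1+x_2+x_3$ and $w_1+w_2+w_3$ lie in $[1,2]$. Define
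$$P=x_1x_2x_3,\qquad Q=(1-x_1)(1-x_2)(1-x_3),\qquad \xi_i=2x_i-1,\qquad \delta_i=w_i-x_i,$$
$$M_3=\min\big(x_1x_2,\,(1-x_1)(1-x_2)\big),\qquad N_3=x_1x_2+(1-x_1)(1-x_2),$$
and define $M_1,M_2,N_1,N_2$ symmetrically.

The opposite pivot settles pair 3 against the orientation with probability $x_1x_2-M_3/3$, at cost $w_3$. It settles the pair along the orientation with probability $(1-x_1)(1-x_2)-M_3/3$, at cost $1-w_3$. Writing $D_i$ and $C_i$ for the quantities of Section 1, we get
$$D_i=N_i-\tfrac23M_i\ge\tfrac43M_i,\qquad C_i-D_i\ell_i=(2w_i-1)\left(P-Q-\tfrac13M_i\xi_i\right).$$
Now $|\sum_i(2w_i-1)|\le1$ and $2w_i-1=\xi_i+2\delta_i$. Therefore
$$G\ge-|P-Q|+\tfrac45\sum_iD_ix_i(1-x_i)+\tfrac13\sum_iM_i\left(\xi_i^2+2\xi_i\delta_i+\tfrac{16}5\delta_i^2\right).$$
The last parenthesis is at least $\frac{11}{16}\xi_i^2\ge\frac35\xi_i^2$. Substituting $\xi_i^2=1-4x_i(1-x_i)$ gives
$$G\ge-|P-Q|+\tfrac45\sum_iN_ix_i(1-x_i)+\tfrac15\sum_iM_i-\tfrac43\sum_iM_ix_i(1-x_i).\tag{7}$$
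The right side is unchanged when every $x_i$ is replaced by $1-x_i$, so we may assume $Q\ge P$. We bound its three sums in turn.

1. Expanding gives $\sum_iN_ix_i(1-x_i)=(3-\sigma)P+\sigma Q$.

2. We have $\sum_iM_i\ge P+Q$. Indeed, $M_3=x_1x_2-(x_1+x_2-1)_+$ and $P+Q=1-\sigma+\sum_{i<j}x_ix_j$. So it is enough that $\sum_{i<j}(x_i+x_j-1)_+\le\sigma-1$. When zero, one, two or three terms are positive, this follows from $\sigma\ge1$, $x_i\ge0$, $x_i\le1$ and $\sigma\le2$, respectively.

3. From $M_3\le x_1x_2$ and its two analogues, $\sum_iM_ix_i(1-x_i)\le(3-\sigma)P$.

Inserting these in (7) and using $\sigma\ge1$,
$$G\ge\tfrac45(\sigma-1)Q+\left(\tfrac65-\tfrac8{15}(3-\sigma)\right)P\ge\tfrac2{15}P\ge0.\qquad\square$$

## 5 Proof of Theorem 5

PICK-A-PERM has expected cost $\sum_{\{u,v\}}2w_{uv}w_{vu}=lp(w)$. The smaller of two costs is at most any weighted average of them. By (6), the better of the two outputs therefore has expected cost at most
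$$\tfrac57\left(\tfrac95\,lp(x)-\tfrac25\,lp(w)\right)+\tfrac27\,lp(w)=\tfrac97\,lp(x).\qquad\square$$

## References

[ACN] Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM* 55(5), 2008.

[ACN05] Nir Ailon, Moses Charikar, and Alantha Newman. Proofs of conjectures in "Aggregating inconsistent information: Ranking and clustering". Technical report, Princeton University, 2005.

[Ail] Nir Ailon. Aggregation of partial rankings, p-ratings and top-m lists. *Algorithmica* 57(2), 2010.

[CCL+] Nairen Cao, Vincent Cohen-Addad, Euiwoong Lee, Shi Li, Alantha Newman, and Lukas Vogl. Understanding the cluster LP for correlation clustering. STOC 2024. arXiv:2404.17509.

[CGW] Moses Charikar, Venkatesan Guruswami, and Anthony Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.* 71(3), 2005.

[CLN] Vincent Cohen-Addad, Euiwoong Lee, and Alantha Newman. Correlation clustering with Sherali–Adams. FOCS 2022.

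[CMSY] Shuchi Chawla, Konstantin Makarychev, Tselil Schramm, and Grigory Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. STOC 2015.

[EM] Paul Erdős and John W. Moon. On sets of consistent arcs in a tournament. *Canad. Math. Bull.* 8, 1965.

[KS] Claire Kenyon-Mathieu and Warren Schudy. How to rank with few errors. STOC 2007.

[KT] Jon Kleinberg and Éva Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* 49(5), 2002.

[NV] Alantha Newman and Santosh Vempala. Fences are futile: On relaxations for the linear ordering problem. IPCO 2001.

[OZ] Mojtaba Ostovari and Alireza Zarei. A better LP rounding for feedback arc set on tournaments. *Theoret. Comput. Sci.*, 2024.
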